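# Total variation accuracy of early-stopped ensemble Kalman–Bucy inversion, with a sharp threshold for the Schrödinger problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tienstra and Reich select the scale of a Gaussian prior by stopping an ensemble Kalman–Bucy filter with the discrepancy principle. They observe numerically that the result resembles the posterior even for a nonlinear forward map. We study this question for mildly ill-posed nonlinear maps that satisfy two-sided Sobolev estimates and have a Lipschitz derivative. The prior is truncated at $D$ modes and restricted to a fixed bounded convex set. The filter uses $D+1$ members in a Walsh design. Its initial spread and initial error are small, but independent of the noise level. We bound the total variation distance between the posterior and the Gaussian with the rescaled ensemble moments, uniformly in $D$. For self-similar signals in an explicit smoothness range, this distance vanishes at the discrepancy stopping time. For the periodic Schrödinger equation with positive source and unknown log-potential in dimension $q\le3$, the lower end of the range is sharp: the distance tends to $0$ above Sobolev smoothness $2+q/2$, and to $1$ between $2$ and $2+q/2$. The ensemble mean attains the minimax rate on both sides.

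## 1 Introduction

Ensemble Kalman methods are popular for quantifying uncertainty because they need neither derivatives nor adjoints. For linear Gaussian problems they reproduce the posterior. For a nonlinear forward map at a fixed noise level they generally do not, however large the ensemble is [9].

Tienstra and Reich [23] read the time of the ensemble Kalman–Bucy filter (EnKBF) as the scale of the prior, so that stopping the filter early becomes an empirical Bayes method. Their theory is linear. For the Schrödinger equation, they compare the stopped ensemble with Hamiltonian Monte Carlo samples from the posterior at the selected scale, and find that the two are similar. In this paper we prove that the agreement can be asymptotically exact, and we locate the point at which it breaks down.

### 1.1 Problem formulation

Let $S^k$ be the space of sequences with $\|x\|_k^2=\sum_i i^{2k}x_i^2<\infty$, and write $\|\cdot\|=\|\cdot\|_0$. Let $P$ project onto the first $D$ coordinates, and identify its range with $\mathbb R^D$. Given a nonlinear map $\mathcal G:\mathcal U\to\ell^2$, set $G=P\mathcal G$. We observe
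$$Y=G(\theta^\dagger)+\xi,\qquad \xi=n^{-1/2}P\,\Xi,$$
where $\Xi$ is Gaussian white noise. The signal $\theta^\dagger$ need not lie in $\mathbb R^D$.

Let $\gamma=\alpha+1/2$ and $C_0=\operatorname{diag}(i^{-2\gamma})_{i\le D}$. The prior is $\mathcal N(0,\tau^2C_0)$ restricted to $\mathcal U$. With $t=n\tau^2$, the posterior is
$$\Pi_t(d\theta)\propto 1_{\mathcal U}(\theta)\,e^{-nV_t(\theta)}d\theta,\qquad V_t(\theta)=\tfrac12\|Y-G(\theta)\|^2+\tfrac1{2t}\|\theta\|_\gamma^2 .\tag{1}$$

We run the deterministic EnKBF [1] with $J=D+1$ members, started with mean $0$ and covariance $\sigma^2C_0$:
$$\frac{d\Theta^j_t}{dt}=\sigma^{-2}\,\mathcal C_t\Big(Y-\tfrac12\big(G(\Theta_t^j)+\bar G_t\big)\Big),\qquad \mathcal C_t=\frac1J\sum_j x_t^j\big(G(\Theta^j_t)-\bar G_t\big)^T. \tag{2}$$
Here $m_t$ and $\bar G_t$ are the averages of $\Theta_t^j$ and $G(\Theta_t^j)$, and $x_t^j=\Theta_t^j-m_t$. The factor $\sigma^{-2}$ only fixes the unit of time. The output of the filter is
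$$\widehat\Pi_t=\mathcal N\Big(m_t,\frac tn\Sigma_t\Big),\qquad \Sigma_t=\frac1{\sigma^2J}\sum_jx_t^j(x_t^j)^T .$$
For linear $G$ and an unrestricted prior, $\widehat\Pi_t=\Pi_t$ for all $t$ and $\sigma$. The filter is stopped at
$$T=\inf\{t: R_t\le D/n\},\qquad R_t=\|Y-G(m_t)\|^2. \tag{3}$$
Our question is whether $\|\widehat\Pi_T-\Pi_T\|_{\rm TV}\to0$ as $n\to\infty$ when $\mathcal G$ is fixed and nonlinear.

### 1.2 Previous work on early stopping and posterior approximation

Discrepancy stopping under white noise is analysed for linear problems in [3], and scaled Gaussian priors in [14]. The paper [23] joins the two. The closest nonlinear result is that of Tienstra and Hastermann [22]. Following [15], they change variables so that the problem becomes linear, and they place the Gaussian prior on the new variable. Their filter therefore runs on a linear map. Rates for ensemble Kalman inversion as a point estimator or optimiser are given in [19, 25].

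Beyond the linear case, the distance between ensemble Kalman filters and the true filter has been bounded in finite dimension for near-Gaussian [6] and near-linear [5] models. The use of small-noise limits for this purpose is posed as an open problem in [6].

Gaussian approximation of the posterior itself is better understood. See [17] for Bernstein–von Mises theorems in the Schrödinger model, and [11, 13, 20] for total variation bounds on the Laplace approximation. The latter is built from the mode and the Hessian, neither of which (2) computes. Polynomial-time gradient-based sampling is treated in [18], and global initialisation in [24].

### 1.3 Main contributions and paper outline

Section 2 states the assumptions. They involve the degree of ill-posedness $p>1/2$ and an index $a\ge0$ that measures the nonlinearity, and they require $\alpha>a+1$. We then compare $\Pi_t$ with the posterior of the linearised problem.

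Section 3 analyses the filter from a Walsh initial ensemble, with $\sigma$ and $\|\theta^\dagger\|_a$ below a constant independent of $n$ and $D$. Theorem 3.1 bounds $\|\widehat\Pi_t-\Pi_t\|_{\rm TV}$ simultaneously over a range of prior scales. There are two obstacles. The filter accumulates all of its early, inaccurate linearisations. Also, with $D+1$ members no law of large numbers is available, and the nonlinear part of $G$ appears as a spurious linear dependence on high modes.

Theorem 3.2 shows that the distance vanishes at time $T$ for self-similar signals of smoothness $\beta$ with
$$a+\tfrac12<\beta<\min\{\alpha+\tfrac12,\;2a+p+\tfrac12\}.$$
In this range, ensemble intervals for regular linear functionals have exact asymptotic coverage.

Section 4 shows that $O(\log n)$ ensemble updates suffice. For $\beta<\alpha$ and signals in a known compact set, it also removes the smallness condition on $\theta^\dagger$.

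Section 5 treats the Schrödinger equation. There $\widehat\Pi_T$ and $\Pi_T$ become mutually singular when $a<\beta<a+1/2$. For small smooth signals we also find both ends of the range of prior scales over which the filter is exact.

### 1.4 Further notation

The $e_i$ are the coordinate vectors. Transposes refer to restrictions to $\mathbb R^D$. Unless stated otherwise, $c$, $C$ and the constants in $\lesssim$ and $\asymp$ depend only on $a,p,\alpha$ and the constant $K$ below. The number $c_0>0$ is chosen sufficiently small in terms of the same quantities. We write $a_n\ll b_n$ if $a_n/b_n\to0$.

## 2 Theoretical results on the posterior

### 2.1 Structural assumptions

**Assumption 2.1.** Let $p>1/2$, $a\ge0$ and $\alpha>a+1$. The set $\mathcal U\subset S^a$ is open and convex, has diameter at most $K$, and contains the ball of radius $1/K$ about $\theta^\dagger$. The map $\mathcal G:\mathcal U\to S^p$ is Fréchet differentiable. For $\theta,\theta'\in\mathcal U$ and $k\in\{0,p\}$,
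$$\|\mathcal G(\theta)-\mathcal G(\theta')\|\ge K^{-1}\|\theta-\theta'\|_{-p},$$
$$\|\mathcal G'(\theta)h\|_k\le K\|h\|_{k-p},\qquad \|(\mathcal G'(\theta)-\mathcal G'(\theta'))h\|_k\le K\|\theta-\theta'\|_a\|h\|_{k-p}.$$

**Assumption 2.2.** $\|\theta^\dagger\|_a\le c_0$ and $0<\sigma\le c_0$.

The first assumption is a nonlinear form of the Hilbert scale condition of [16]. The second is a locality condition of the kind usual in nonlinear regularisation [10]. Both are in force unless stated otherwise.

Put $\nu=2\alpha+2p+1$. The effective dimension at time $t$ is $d_t=(1+t)^{1/\nu}$. We use three norms, each non-increasing in $t$:
$$|h|_t^2=\|h\|_{-p}^2+\frac{\|h\|_\gamma^2}{1+t},\qquad [h]_t^2=\|h\|_{-p}^2+\frac{\|h\|_a^2}{d_t^{2a+2p}},\qquad [\![y]\!]_t^2=\|y\|^2+\frac{\|y\|_p^2}{d_t^{2p}}.$$
Note that $|e_i|_t^2=i^{-2p}(1+(i/d_t)^\nu)$. Comparing weights gives
$$\|h\|\le d_t^p[h]_t,\qquad \|h\|_a\le d_t^{a+p}[h]_t,\qquad [h]_t\lesssim|h|_t .$$
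Since $\|(I-P)y\|\le D^{-p}\|y\|_p$, Assumption 2.1 yields
$$[\![G'(\theta)h]\!]_t\lesssim[h]_t,\qquad [\![(G'(\theta)-G'(\theta'))h]\!]_t\lesssim\|\theta-\theta'\|_a[h]_t, \tag{4}$$
$$\|\theta-\theta'\|_{-p}\lesssim\|G(\theta)-G(\theta')\|+(d_t/D)^p[\theta-\theta']_t. \tag{5}$$

For $M\ge1$, let $\Omega_M$ be the event that $\sum_{i\le N}\Xi_i^2\le M^2N$ for all $N$. Its probability is at least $1-M^{-2}$ (Appendix, A.1). On $\Omega_M$, summation by parts gives $\sum_i\Xi_i^2/(1+(i/d_t)^{2p})\lesssim M^2d_t$. Hence
$$|\langle\xi,y\rangle|\lesssim M\sqrt{d_t/n}\;[\![y]\!]_t\qquad\text{for all }y\text{ and }t. \tag{6}$$
All arguments up to Theorem 3.1 are deterministic on $\Omega_M$.

Define the bias $b_t$ by
$$b_t^2=\sum_i(\theta_i^\dagger)^2\,i^{-2p}\min\{(i/d_t)^\nu,(i/d_t)^{2a+2p}\},$$
and set
$$r_t^\circ=b_t+M\sqrt{d_t/n},\qquad r_t=r^\circ_t+\sigma(1+t)^{-1/2},$$
$$\eta_t=d_t^{a+p}r_t,\qquad \varepsilon_t=\sigma d_t^{a+1/2-\alpha},\qquad \zeta_t=\eta_t+\varepsilon_t .$$
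Here $r_t$ will bound the prediction error, $\eta_t$ the error in $S^a$, and $\varepsilon_t$ the error from replacing derivatives by ensemble differences.

**Definition 2.1.** A time $t\ge0$ is *admissible* if $d_t\le c_0D$ and $Md_t^{a+p+1/2}\le c_0\sqrt n$.

Since $d_t^{a+p}b_t\le\|\theta^\dagger\|_a$, we have $\eta_t\le3c_0$ and $\zeta_t\le4c_0$ at admissible times.

For $s\le t$, write $\lambda_s=\sqrt{(1+t)/(1+s)}$. The definitions give
$$|h|_s\le\lambda_s|h|_t,\qquad r_s\le\lambda_sr_t,\qquad \zeta_s\le\lambda_s(d_s/d_t)^{a+p}\zeta_t,$$
and the last inequality holds for $\eta$ and $\varepsilon$ separately. For fixed $k>0$, and because $a+p>1/2$, it follows that
$$\frac1{1+t}\int_0^td_s^k\lambda_s^2\,ds\lesssim d_t^k,\qquad \frac1{1+t}\int_0^t\Big(\frac{d_t}{d_s}\Big)^{1/2}\lambda_s\zeta_s\,ds\lesssim\zeta_t. \tag{7}$$
The second bound also holds with $\varepsilon$ in place of $\zeta$.

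### 2.2 Theoretical results

Let $A=G'(\theta^\dagger)$ and $G_{\rm lin}(\theta)=G(\theta^\dagger)+A(\theta-\theta^\dagger)$. Replacing $G$ by $G_{\rm lin}$ in (1), and dropping the restriction to $\mathcal U$, gives $\Pi_t^{\rm lin}=\mathcal N(\mu_t,\frac tn\Gamma_t)$, where
$$\Gamma_t^{-1}=C_0^{-1}+tA^TA,\qquad C_0^{-1}\mu_t=tA^T(Y-G_{\rm lin}(\mu_t)). \tag{8}$$
The two results of this subsection do not use the condition $\|\theta^\dagger\|_a\le c_0$.

**Lemma 2.1.** If $d_t\le c_0D$, then $h^T\Gamma_t^{-1}h\asymp(1+t)|h|_t^2$ on $\mathbb R^D$, and
$$[\mu_t-\theta^\dagger]_t+(1+t)^{-1/2}\|\mu_t\|_\gamma\lesssim r_t^\circ,\qquad |\langle y,Y-G_{\rm lin}(\mu_t)\rangle|\lesssim r_t^\circ[\![y]\!]_t .$$

*Proof.* Differentiating (5) gives $\|h\|_{-p}\lesssim\|Ah\|+c_0^p|h|_t$. Together with $\|Ah\|\lesssim\|h\|_{-p}\le\|h\|_\gamma$, this proves the first claim.

Let $\theta^\circ$ keep the coordinates $i\le d_t$ of $\theta^\dagger$. Then $[\theta^\dagger-\theta^\circ]_t+(1+t)^{-1/2}\|\theta^\circ\|_\gamma\lesssim b_t$. For $h=\mu_t-\theta^\circ$, equations (8), (4) and (6) give
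$$h^T\Gamma_t^{-1}h=-h^TC_0^{-1}\theta^\circ+t\langle Ah,A(\theta^\dagger-\theta^\circ)+\xi\rangle\lesssim(1+t)\,r_t^\circ|h|_t .$$
Thus $|h|_t\lesssim r_t^\circ$, which gives the second claim. The third follows from $Y-G_{\rm lin}(\mu_t)=\xi+A(\theta^\dagger-\mu_t)$. ∎

The last step of the next proof uses a logarithmic Sobolev inequality, as [12] does for the Laplace approximation.

**Proposition 2.1.** If $t\ge1$, $d_t\le c_0D$ and $\eta_t\le3c_0$, then
$$\int[\theta-\theta^\dagger]_t^4\,d\Pi_t\lesssim r_t^4,\qquad \|\Pi_t-\Pi_t^{\rm lin}\|_{\rm TV}\lesssim\sqrt n\,r_t\eta_t .$$

*Proof.* Write $u=[\theta-\theta^\dagger]_t$, $r=r_t$ and $d=d_t$. Note that $nr^2\ge d\ge1$. By (4)–(6), the function $W=\frac12\|Y-G(\theta)\|^2-\frac12\|\xi\|^2$ satisfies
$$c_1\|\theta-\theta^\dagger\|_{-p}^2-Cc_0^{2p}u^2-Cru\le W\le C(u^2+r^2)\quad\text{on }\mathcal U. \tag{9}$$

Let $\pi=\mathcal N(0,\frac tnC_0)$, and define the Gaussian probability measure $d\tilde\pi=Z^{-1}e^{-c_1n\|\theta-\theta^\dagger\|_{-p}^2}d\pi$. Its coordinates are independent. With $k_i=2c_1ti^{-\nu}\asymp(d/i)^\nu$, they have means $\theta_i^\dagger k_i/(1+k_i)$ and variances of order $(n|e_i|_t^2)^{-1}$.

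The mean of $\tilde\pi$ is therefore within $Cb_t$ of $\theta^\dagger$ in $[\cdot]_t$. The squared $[\cdot]_t$-norm of the centred part is a weighted sum of independent $\chi_1^2$ variables. The weights are $\lesssim1/n$ and their sum is $\lesssim d/n$. Hence there are constants $C_1,c_2$ with
$$\tilde\pi(u\le C_1r)\ge\tfrac12,\qquad \int e^{c_2nu^2}d\tilde\pi\le e^{Cnr^2}.$$

Since $\eta_t$ is small, $\{u\le C_1r\}\subset\mathcal U$. As $\pi\ge Z\tilde\pi$, the upper bound in (9) gives $\int_{\mathcal U}e^{-nW}d\pi\ge Ze^{-Cnr^2}$. For small $c_0$, the lower bound in (9) then gives
$$d\Pi_t/d\tilde\pi\le\exp(Cnr^2+c_2nu^2/2).$$
Thus $\int e^{c_2nu^2/2}d\Pi_t\le e^{Cnr^2}$, and the moment bound follows.

Let $\Pi'$ be $\Pi_t^{\rm lin}$ conditioned on $\mathcal U$. The precision form of $\Pi^{\rm lin}_t$ is $\asymp n|h|_t^2$. By Lemma 2.1 and Markov's inequality, $\|\Pi'-\Pi_t^{\rm lin}\|_{\rm TV}\lesssim\eta_t$. The derivative of $\log(d\Pi_t/d\Pi')$ in the direction $h$ is
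$$n\langle(G'(\theta)-A)h,Y-G(\theta)\rangle-n\langle Ah,G(\theta)-G_{\rm lin}(\theta)\rangle .$$
By (4) and (6), its modulus is $\lesssim nd^{a+p}u(u+r)|h|_t$. Since $\mathcal U$ is convex, A.2 gives
$$\mathrm{KL}(\Pi_t\,\|\,\Pi')\lesssim nd^{2a+2p}\int u^2(u+r)^2d\Pi_t\lesssim nr^2\eta_t^2 .$$
Pinsker's inequality completes the proof. ∎

## 3 Ensemble Kalman–Bucy inversion

### 3.1 The initial ensemble and the moment equations

Let $J=D+1$ be a power of two, and index the members by $0\le j<J$. The Walsh functions are $w_i(j)=(-1)^{\sum_li_lj_l}$, where $i_l$ and $j_l$ are binary digits. We start from the classical two-level design
$$\Theta_0^j=\sigma\sum_{i=1}^Di^{-\gamma}w_i(j)\,e_i. \tag{10}$$
The $w_i$ are centred and orthonormal, so $m_0=0$ and $\Sigma_0=C_0$. We use one further property.

**(W)** Let $N\le J$ be a power of two. If $i<N$, then $w_i$ is constant on each residue class modulo $N$. If $i\ge N$, then $w_i$ has average zero on each class.

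We call the vectors $v=\Theta_0^j-\Theta_0^{j'}$ *edges*.

While the members are affinely independent, exactly one affine map interpolates $G$ on them, as in Wolfe's secant method [26]. Let $G_s$ be the interpolant on the ensemble at a time $\underline s\le s$, and let $A_s$ be its linear part. Consider
$$\frac{d\Theta_s^j}{ds}=\Sigma_sA_s^T\Big(Y-\tfrac12\big(G_s(\Theta_s^j)+G_s(m_s)\big)\Big). \tag{11}$$
We treat two schemes together.

- In the *continuous scheme*, $\underline s=s$. Then (11) is exactly (2).
- In the *dyadic scheme*, $\underline s$ is the largest grid point $2^l-1\le s$, and the infimum in (3) is taken over the grid.

In both cases $1+\underline s\ge(1+s)/2$. The norms at times $s$ and $\underline s$ are therefore equivalent, and $r_{\underline s}\lesssim r_s$.

From (11) we get $\dot m_s=\Sigma_sA_s^T(Y-G_s(m_s))$ and $x_s^j=U_s\Theta_0^j$, where
$$\dot U_s=-\tfrac12\Sigma_sA_s^TA_sU_s,\qquad U_0=I.$$
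Differentiating $\Sigma_s^{-1}$, $\Sigma_s^{-1}m_s$ and $U_s^T\Sigma_s^{-1}U_s$ yields
$$\Sigma_t^{-1}=C_0^{-1}+\int_0^tA_s^TA_s\,ds,\qquad C_0^{-1}m_t=\int_0^tA_s^T(Y-G_s(m_t))\,ds,\qquad U_t^T\Sigma_t^{-1}U_t=C_0^{-1}. \tag{12}$$

### 3.2 Comparison with the posterior

For a constant $L$, we say that $\mathrm H_L(t)$ holds if the members are affinely independent at time $t$ and, for all $h\ne0$ and all edges $v$,
$$|m_t-\mu_t|_t\le r_t,\qquad L^{-1}\le\frac{h^T\Sigma_t^{-1}h}{(1+t)|h|_t^2}\le L,\qquad |U_tv-v|_t\le L\|v\|_{-p}.$$
For a linear map $F$ on $\mathbb R^D$, put $\|F\|_{{\rm HS},t}^2=\sum_i\|Fe_i\|^2/|e_i|_t^2$.

**Lemma 3.1.** Let $s$ be admissible, assume $\mathrm H_L(\underline s)$, and write $m=m_{\underline s}$. Allow $c_0$ and all constants to depend on $L$. Then every member at time $\underline s$ is within $Cc_0$ of $\theta^\dagger$ in $S^a$, and
$$G_s(\theta)=G(m)+G'(m)(\theta-m)+\bar\rho_s+F_s(\theta-m). \tag{13}$$
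For all $h$, all edges $v$ and all $t$, the vector $\bar\rho_s$ and the linear map $F_s$ satisfy
$$\|\bar\rho_s\|\lesssim\varepsilon_sr_s,\qquad [\![F_sh]\!]_s\lesssim\varepsilon_s|h|_s,\qquad \|F_sv\|\lesssim\varepsilon_s\|v\|_{-p},\qquad \|F_s\|_{{\rm HS},t}\lesssim\varepsilon_s\sqrt{d_t}. \tag{14}$$

*Proof.* We omit the index $\underline s$ and write $d=d_s$.

*The members.* Take a power of two $N\in[d,2d)$, and split $\Theta_0^j$ into its coordinates $i<N$ and $i\ge N$. The low part has $\gamma$-norm at most $\sigma\sqrt N$. By the last identity in (12), its image under $U$ has $|\cdot|_s$-norm $\lesssim\sigma d^{-\alpha-p}$.

By (W), the high part is the average of the edges $v=\Theta_0^j-\Theta_0^{j'}$ over $j'\equiv j\pmod N$. These edges are supported on $i\ge N$ and satisfy $|v_i|\le2\sigma i^{-\gamma}$. Hence $[Uv]_s\lesssim[v]_s\lesssim\sigma d^{-\alpha-p}$. We conclude that
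$$\max_j\,[x^j]_s\lesssim\sigma d^{-\alpha-p},\qquad \max_j\|x^j\|_a\lesssim\sigma d^{a-\alpha}\le\varepsilon_s. \tag{15}$$
Lemma 2.1 and $\mathrm H_L$ give $\|m-\theta^\dagger\|_a\lesssim\eta_s$, which proves the first claim.

*The remainder.* Let $\rho^j=G(\Theta^j)-G(m)-G'(m)x^j$, and let $\bar\rho_s$ be its average. Then (13) holds with $F_sx^j=\rho^j-\bar\rho_s$. By (4) and (15),
$$[\![\rho^j]\!]_s\lesssim\sigma^2d^{a-2\alpha-p}=\varepsilon_s\,\sigma(1+s)^{-1/2}.$$
This bounds $\bar\rho_s$. Every $h$ equals $J^{-1}\sum_jc_jx^j$ with $c_j=\sigma^{-2}(x^j)^T\Sigma^{-1}h$, and $J^{-1}\sum_jc_j^2=\sigma^{-2}h^T\Sigma^{-1}h$. The Cauchy–Schwarz inequality now gives the second bound in (14).

*The edges.* For $v=\Theta_0^j-\Theta_0^{j'}$ we have $Uv=x^j-x^{j'}$. By (15) and the Lipschitz bound on $G'$,
$$\|F_sUv\|=\|\rho^j-\rho^{j'}\|\lesssim\varepsilon_s\|Uv\|_{-p}\lesssim\varepsilon_s\|v\|_{-p}.$$
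Also $\|F_s(Uv-v)\|\lesssim\varepsilon_s|Uv-v|_s\lesssim\varepsilon_s\|v\|_{-p}$. This gives the third bound.

Finally, fix any power of two $N<J$, and average the square of the third bound over all pairs $j\equiv j'\pmod N$. By (W) and orthonormality, the average of $vv^T$ is $2\sigma^2\operatorname{diag}(i^{-2\gamma}1_{i\ge N})$. Hence
$$\sum_{i\ge N}i^{-2\gamma}\|F_se_i\|^2\lesssim\varepsilon_s^2N^{-2\alpha-2p},\qquad\text{and so}\qquad\sum_{N\le i<2N}i^{2p}\|F_se_i\|^2\lesssim\varepsilon_s^2N .$$
Summing over dyadic $N$ gives $\|F_s\|^2_{{\rm HS},t}\lesssim\varepsilon_s^2\sum_NN/(1+(N/d_t)^\nu)\lesssim\varepsilon_s^2d_t$. ∎

**Proposition 3.1.** There is a constant $L$ such that, at every admissible $t$, the filter exists, $\mathrm H_L(t)$ holds, and
$$|m_t-\mu_t|_t\lesssim\zeta_tr_t,\qquad \big\|\Gamma_t^{1/2}\Sigma_t^{-1}\Gamma_t^{1/2}-I\big\|_{\rm HS}\lesssim\zeta_t\sqrt{d_t}. \tag{16}$$

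*Proof.* Suppose that $\mathrm H_L$ holds on $[0,t]$. We improve each of its three inequalities, writing $\lesssim_L$ when the constant depends on $L$. Put $m=m_{\underline s}$ and
$$E_s=A_s-A=(G'(m)-A)+F_s .$$
By Lemma 3.1, for all $h$ and all edges $v$,
$$\|E_sh\|\lesssim_L\eta_s\|h\|_{-p}+\varepsilon_s|h|_s,\qquad \|E_sv\|\lesssim_L\zeta_s\|v\|_{-p}. \tag{17}$$

*Step 1: the covariance.* Since $\int_0^\infty\varepsilon_s^2(1+s)^{-1}ds\lesssim\sigma^2$, (17) gives
$$\int_0^t\|E_sh\|^2ds\lesssim_Lc_0^2(1+t)|h|_t^2 .$$
Take $c_0$ small in terms of $L$. Then (12), Lemma 2.1 and the triangle inequality in $L^2(ds)$ give $h^T\Sigma_t^{-1}h\asymp(1+t)|h|_t^2$, with constants independent of $L$. The same holds at earlier times. Likewise $\|A_sh\|\lesssim|h|_s$ and $\|A_sv\|\lesssim\|v\|_{-p}$, with constants independent of $L$.

*Step 2: the edges.* Let $z_s=U_sv-v$ and $f(s)=z_s^T\Sigma_s^{-1}z_s$. Then $f(0)=0$ and
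$$f'(s)=-\langle A_sz_s,A_sv\rangle\lesssim(1+s)^{-1/2}f(s)^{1/2}\|v\|_{-p}.$$
Hence $f(t)\lesssim(1+t)\|v\|_{-p}^2$. That is, $|z_t|_t\lesssim\|v\|_{-p}$, with a constant independent of $L$.

*Step 3: the mean.* Subtracting (8) from (12) gives
$$\Sigma_t^{-1}(m_t-\mu_t)=\int_0^t\Big(E_s^T(Y-G_{\rm lin}(\mu_t))-A_s^Ty_s\Big)ds,\qquad y_s=G_s(\mu_t)-G_{\rm lin}(\mu_t). \tag{18}$$
By (13),
$$y_s=G(m)-G_{\rm lin}(m)+\bar\rho_s+E_s(\mu_t-m).$$
Lemma 2.1 and $\mathrm H_L$ give $\|G(m)-G_{\rm lin}(m)\|\lesssim\eta_sr_s$ and $|\mu_t-m|_s\lesssim\lambda_sr_t$. Therefore $\|y_s\|\lesssim_L\zeta_s\lambda_sr_t$.

By (4) and (14), $[\![E_sh]\!]_t\lesssim_L\zeta_s\lambda_s|h|_t$. Since $\alpha>a+1$, we have $\varepsilon_s\le d_s^{-1/2}$. The last bound in (14) thus gives
$$\|A_sh\|\lesssim_L(d_t/d_s)^{1/2}|h|_t. \tag{19}$$
Test (18) with $h=m_t-\mu_t$, and use the last claim of Lemma 2.1 and (7):
$$|m_t-\mu_t|_t\lesssim_L\frac{r_t}{1+t}\int_0^t(d_t/d_s)^{1/2}\lambda_s\zeta_s\,ds\lesssim\zeta_tr_t .$$
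For small $c_0$, this gives $|m_t-\mu_t|_t\le r_t/2$.

*Step 4: continuation.* Fix $L>2$ larger than twice the constants from Steps 1 and 2, and then fix $c_0$. The property $\mathrm H_L$ holds at time $0$ and is closed in time. While it holds, the interpolation points stay away from $\partial\mathcal U$ by Lemma 3.1, so the solution continues. By Steps 1–3 its inequalities are strict, so it extends to a longer interval. It therefore holds at all admissible times.

It remains to prove the second bound in (16). We have
$$\Sigma_t^{-1}-\Gamma_t^{-1}=\int_0^t(A^TE_s+E_s^TA_s)\,ds .$$
Since $\sum_ii^{-2p}/|e_i|_t^2\lesssim d_t$, (14) gives $\|E_s\|_{{\rm HS},t}\lesssim\zeta_s\sqrt{d_t}$. The bound now follows from Lemma 2.1, (19) and (7). ∎

**Theorem 3.1.** Let Assumptions 2.1 and 2.2 hold, and run either scheme from (10). With probability at least $1-M^{-2}$, simultaneously for all admissible $t\ge1$,
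$$\|\widehat\Pi_t-\Pi_t\|_{\rm TV}\le C\sqrt n\,r_t\big(d_t^{a+p}r_t+\sigma d_t^{a+1/2-\alpha}\big). \tag{20}$$
The constant $C$ depends only on $a,p,\alpha,K$.

*Proof.* Work on $\Omega_M$. The precision forms of $\widehat\Pi_t$ and $\Pi_t^{\rm lin}$ are both $\asymp n|h|_t^2$. By A.3 and (16),
$$\|\widehat\Pi_t-\Pi_t^{\rm lin}\|_{\rm TV}\lesssim\sqrt n\,r_t\zeta_t+\sqrt{d_t}\,\zeta_t\le2\sqrt n\,r_t\zeta_t .$$
Now apply Proposition 2.1. ∎

### 3.3 Early stopping

From now on $\theta^\dagger$ and $\sigma$ are fixed, $n\to\infty$, and $D\asymp n^{1/(2a+2p+1)}$. For $a=0$ this is the truncation of [23]. Times with $d_t\ll D$ are eventually admissible. We consider self-similar signals (compare [21]):
$$B^{-1}N^{-2\beta}\le\sum_{i\ge N}(\theta_i^\dagger)^2\le BN^{-2\beta}\quad(N\ge1),\qquad a<\beta<\min\{\gamma,\,2a+p+\tfrac12\}. \tag{21}$$
Constants may now depend on $B$ and $\beta$. Put $d_*=n^{1/(2\beta+2p+1)}$. Then $\sqrt D\ll d_*\ll D$; the first relation is the usual restriction on discrepancy stopping [3]. Summing over dyadic blocks gives $b_t\lesssim d_t^{-\beta-p}$, so that $r_t\lesssim d_t^{-\beta-p}+M\sqrt{d_t/n}$.

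**Lemma 3.2.** Under (21), for every $M$ there is $\Lambda$ such that $d_*/\Lambda\le d_T\le2\Lambda d_*$ on $\Omega_M$, outside an event of probability $o(1)$.

*Proof.* Note first that $\|\xi\|^2-D/n=O_P(\sqrt D/n)=o_P(d_*/n)$.

*Lower bound.* Let $d=d_t\le d_*/\Lambda$ with $\Lambda\ge M$. Then $M\sqrt{d/n}\le(M/\Lambda)d^{-\beta-p}$, so $r_t\lesssim d^{-\beta-p}$ and $\|m_t\|_\gamma\lesssim d^{\gamma-\beta}$.

By (21), for a large constant $C$, the coordinates $N\le i<CN$ carry half of the tail sum. The part of $\theta^\dagger$ on $i\ge N$ thus has $\|\cdot\|_{-p}$-norm $\gtrsim N^{-\beta-p}$. The same part of $m_t$ has norm $\lesssim N^{-\beta-p}(d/N)^{\gamma-\beta}$. Take $N$ to be a large multiple of $d$. Then (5) and $d\ll D$ give $\|G(m_t)-G(\theta^\dagger)\|\gtrsim d^{-\beta-p}$. By (6), for large $\Lambda$,
$$R_t-\|\xi\|^2\ge(c-CM/\Lambda)\,d^{-2\beta-2p}\gtrsim d_*/n .$$
This is uniform in such $t$, so the filter has not yet stopped.

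*Upper bound.* Fix a deterministic grid time $t$ with $d=d_t\in[\Lambda d_*,2\Lambda d_*]$. Then $Y-G_{\rm lin}(\mu_t)=Q(\xi+A\theta^\dagger)$, where $Q=(I+tAC_0A^T)^{-1}$.

The vector $QA\theta^\dagger$ is the residual of the Tikhonov fit to $A\theta^\dagger$. Comparing this fit with the truncation $\theta^\circ$ gives $\|QA\theta^\dagger\|^2\lesssim b_t^2\lesssim d/(\Lambda n)$. By Lemma 2.1 and the min–max principle, $Q$ has at least $cd$ eigenvalues at most $1/2$. With probability tending to one, it follows that
$$\|Y-G_{\rm lin}(\mu_t)\|^2-\|\xi\|^2=-\xi^T(I-Q^2)\xi+O_P(b_t/\sqrt n)+\|QA\theta^\dagger\|^2\le-c\,d/n$$
for large $\Lambda$. Finally, $[\![G(m_t)-G_{\rm lin}(\mu_t)]\!]_t\lesssim\zeta_tr_t$ by (4) and (16). By Lemma 2.1, $R_t$ differs from $\|Y-G_{\rm lin}(\mu_t)\|^2$ by $O(\zeta_tr_t^2)=o(d/n)$. Hence $R_t\le D/n$. ∎

**Theorem 3.2.** Let Assumptions 2.1 and 2.2 and condition (21) hold, with $D\asymp n^{1/(2a+2p+1)}$. For either scheme, started from (10) and stopped by (3),
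$$\|m_T-\theta^\dagger\|=O_P\big(n^{-\beta/(2\beta+2p+1)}\big),\qquad \|\widehat\Pi_T-\Pi_T\|_{\rm TV}=O_P\big(d_*^{\,a+1/2-\beta}+d_*^{\,a+1-\alpha}\big).$$
In particular, the distance tends to zero in probability if $\beta>a+1/2$.

*Proof.* On the event of Lemma 3.2, $d_T\asymp d_*$ and $r_T\asymp\sqrt{d_*/n}=d_*^{-\beta-p}$, with constants depending on $M$. Insert this into $\|m_T-\theta^\dagger\|\lesssim d_T^pr_T$ and into (20). ∎

The rate for the mean is the usual minimax rate for smoothness $\beta$ and ill-posedness $p$. The algorithm does not use $\beta$.

For the next result, note that $\mathcal G'(\theta^\dagger)$ extends by interpolation to a bounded map $S^{k-p}\to S^k$ for $0\le k\le p$.

**Corollary 3.1.** In Theorem 3.2 let $\beta>a+1/2$. Let $\psi(\theta)=\langle\phi,\mathcal G'(\theta^\dagger)\theta\rangle$, where $\phi=\mathcal G'(\theta^\dagger)\bar h\neq0$ and $\bar h\in S^{k-p}$ for some $k\in(1/2,p]$. Then
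$$\sqrt n\,\psi(m_T-\theta^\dagger)\xrightarrow{d}\mathcal N(0,\|\phi\|^2),\qquad n\operatorname{Var}_{\widehat\Pi_T}\psi\xrightarrow{P}\|\phi\|^2 .$$
Hence central credible intervals for $\psi$ under $\widehat\Pi_T$ have exact asymptotic coverage.

*Proof.* Work on the event of Lemma 3.2, and write $d=d_T$. By (16), we may replace $m_T,\Sigma_T$ by $\mu_T,\Gamma_T$. Since $\phi\in S^k$,
$$|\psi(h)-\langle A\bar h,Ah\rangle|\lesssim D^{-k}\|h\|_{-p}. \tag{22}$$
Therefore
$$\psi(\mu_T-\theta^\dagger)=\langle\phi,\xi\rangle-\langle A\bar h,Y-G_{\rm lin}(\mu_T)\rangle+O(D^{-k}r_T).$$

Let $h^\circ$ keep the coordinates $i\le d$ of $\bar h$. Then $T^{-1/2}\|h^\circ\|_\gamma+\|\bar h-h^\circ\|_{-p}\lesssim d^{-k}$. By (8),
$$\langle Ah^\circ,Y-G_{\rm lin}(\mu_T)\rangle=T^{-1}(h^\circ)^TC_0^{-1}\mu_T=O(d^{-k}r_T).$$
The term $\langle A(\bar h-h^\circ),A(\theta^\dagger-\mu_T)\rangle$ obeys the same bound. Applying (6) to each dyadic block of $\bar h-h^\circ$, at the scale of that block, gives $|\langle A(\bar h-h^\circ),\xi\rangle|\lesssim n^{-1/2}d^{1/2-k}$. All these errors are $o(n^{-1/2})$, which proves the first limit.

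The quantity $(n\operatorname{Var}_{\Pi_T^{\rm lin}}\psi)^{1/2}$ is the dual norm of $\psi$ with respect to $(\|Ah\|^2+\|h\|_\gamma^2/T)^{1/2}$. It is at most $\|\phi\|+o(1)$ by (22). Testing with $h^\circ$ gives the matching lower bound. ∎

## 4 Algorithmic details

Between grid points, the dyadic scheme is a linear EnKBF and can be solved exactly. At time $2^l-1$, let $X$ and $Z$ have columns $x^j/(\sigma\sqrt J)$ and $(G(\Theta^j)-\bar G)/(\sigma\sqrt J)$. The next ensemble is given by
$$m\leftarrow m+2^lX(I+2^lZ^TZ)^{-1}Z^T(Y-\bar G),\qquad X\leftarrow X(I+2^lZ^TZ)^{-1/2}.$$
This is the ensemble transform update [2], applied repeatedly to the same data as in [8]. Theorems 3.1 and 3.2 therefore include the time discretisation.

By Lemma 3.2, the scheme stops after $O_P(\log n)$ updates. Each update needs $D+2$ evaluations of $G$, which can be made in parallel. Draws from $\widehat\Pi_T$ need no further evaluations: they are $m_T+\sqrt{T/n}\,Xz$ with $z\sim\mathcal N(0,I_J)$.

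Because $c_0$ does not depend on $n$, a suitable starting point can be found at a cost that does not depend on $n$, although this cost may be large.

**Corollary 4.1.** In Theorem 3.2, replace the condition $\|\theta^\dagger\|_a\le c_0$ by $\theta^\dagger\in\mathcal K$, where $\mathcal K\subset\mathcal U$ is a known compact subset of $S^a$. Suppose also that $a+1/2<\beta<\alpha$. With $O(1)$ evaluations of $G$, one can choose $\theta_0$ such that the filter started from $\theta_0+\Theta_0^j$ satisfies $\|\widehat\Pi_T-\Pi_T\|_{\rm TV}\to0$ in probability. Here $\Pi_T$ is still the posterior (1).

*Proof.* The map $\mathcal G$ is continuous and injective on $\mathcal K$. So there is $\delta>0$ such that $\|\mathcal G(\theta)-\mathcal G(\theta')\|\le2\delta$ implies $\|\theta-\theta'\|_a\le c_0/2$ on $\mathcal K$. Fix a finite subset of $\mathcal K$ whose image is $\delta$-dense in $\mathcal G(\mathcal K)$, and select its point of least residual. With probability tending to one, this point is within $c_0/2$ of $\theta^\dagger$. Truncate it at a fixed level at which the truncation error on $\mathcal K$ is at most $c_0/2$, and call the result $\theta_0$.

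There are finitely many possible $\theta_0$, and each $\theta^\dagger-\theta_0$ satisfies (21) for some $B$. Apply Section 3 to $\mathcal G(\theta_0+\cdot)$. This shows that $d_T\asymp d_*$, and that $\widehat\Pi_T$ is within $o_P(1)$ of the linearised posterior with prior mean $\theta_0$. That measure is $\Pi_T^{\rm lin}$ shifted by $\Gamma_TC_0^{-1}\theta_0$. The shift has Mahalanobis norm at most $\sqrt{n/T}\,\|\theta_0\|_\gamma=O_P(d_*^{\beta-\alpha})$. Finally, Proposition 2.1 applies to the original problem because $\eta_T\to0$. ∎

## 5 The Schrödinger equation

### 5.1 Verification of the assumptions

On the unit torus of dimension $q\le3$, let $\mathcal G(\theta)=u_f$ solve
$$\mathcal L_fu:=-\tfrac12\Delta u+fu=g,\qquad f=e^\theta,$$
where $g$ is smooth and strictly positive. The experiment in [23] uses a source of mean zero. We need positivity to keep $u_f$ away from zero.

We use the real Fourier basis ordered by frequency, so that $e_1=1$ and $S^k=H^{qk}$. Let $\mathcal U$ be an open ball in $H^2$ about the origin, of any fixed radius, containing $\theta^\dagger$. Constants may depend on $g$ and $\mathcal U$.

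**Lemma 5.1.** The estimates of Assumption 2.1 hold with $a=p=2/q$. Moreover, let $\varphi=Ae_1$ and $\Psi(\theta)=\langle\varphi,G(\theta)-Y\rangle$. For large $D$ and $\theta,\theta'\in\mathcal U$,
$$\|(G'(\theta)-G'(\theta'))e_1\|_p\lesssim\|\theta-\theta'\|,\qquad \Psi''(\theta)(h,h)\ge c\|h\|^2-C\|h\|_{-p}^2. \tag{23}$$

*Proof.* The space $H^2$ is an algebra embedded in $L^\infty$. Uniformly on $\mathcal U$, the operator $\mathcal L_f$ is an isomorphism $H^2\to L^2$, and by duality $L^2\to H^{-2}$. The maximum principle gives $u_f\ge\min g/\max f$. With $f'=e^{\theta'}$,
$$\mathcal G(\theta)-\mathcal G(\theta')=-\mathcal L_f^{-1}\big(w\,(\theta-\theta')\big),\qquad w=u_{f'}\int_0^1e^{\theta'+x(\theta-\theta')}dx .$$
Both $w$ and $1/w$ are bounded in $H^2$. Multiplication by $w$ is therefore an isomorphism of $L^2$ and of $H^{-2}$. This gives the lower bound, and the bounds on $\mathcal G'(\theta)h=-\mathcal L_f^{-1}(fu_fh)$.

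On $\mathcal U$, the map $\theta\mapsto fu_f$ is Lipschitz from $H^2$ to $H^2$ and from $L^2$ to $L^2$. Together with
$$\mathcal L_f^{-1}-\mathcal L_{f'}^{-1}=\mathcal L_f^{-1}(f'-f)\mathcal L_{f'}^{-1},$$
this gives the Lipschitz bounds on $\mathcal G'$ and the first part of (23).

The function $-\mathcal G'(\theta^\dagger)e_1$ is bounded in $H^4$ and bounded below by a positive constant. Hence $-\varphi\ge c$ for large $D$, and $\chi=-\mathcal L_f^{-1}\varphi$ satisfies $c\le\chi\le C$. Differentiating the equation twice gives
$$\Psi''(\theta)(h,h)=\int\chi f\,\big(u_fh^2+2h\,\mathcal G'(\theta)h\big)\ge c\|h\|^2-C\|h\|\,\|h\|_{-p}.$$
Young's inequality gives the second part of (23). ∎

**Remark 5.1.** When $\beta>p+1/2$, Corollary 3.1 covers $\psi(\theta)=\int\psi_0\theta$ for every smooth $\psi_0\ne0$. Indeed, with $f=e^{\theta^\dagger}$, the function $\phi=-\mathcal L_f(\psi_0/(fu_f))$ lies in $S^k$ for some $k\in(1/2,p]$, and $\mathcal G'(\theta^\dagger):S^{k-p}\to S^k$ is onto.

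### 5.2 Sharpness

We now show that the single statistic $\Psi$ can separate the two measures. The mechanism is a quadratic bias, of the kind familiar from semiparametric theory [7].

**Theorem 5.1.** Consider the Schrödinger problem with $\alpha>p+1$, Assumption 2.2, $D\asymp n^{1/(4p+1)}$, and either scheme started from (10). Fix $M$. Take any sequence of noise realisations in $\Omega_M$, and any times $t=t_n$ with $1\ll d_t\ll D$. Then $\|\widehat\Pi_t-\Pi_t\|_{\rm TV}\to1$ in each of the following cases:

- **(a)** $r_t=O(\sqrt{d_t/n})$ and $d_t\gg n^{1/(4p+2)}$;
- **(b)** $\|\theta^\dagger\|_\gamma\le c_0\sigma$ and $d_t\ll n^{1/(4\alpha)}$.

*Proof.* Write $d=d_t$ and $r=r_t$.

In case (a), put $\delta_n=d^{2p+1}/n\asymp\eta_tr$ and $c_*=1$. Here $\eta_t\gg d^{-1/2}\ge\varepsilon_t$, so $\varepsilon_tr=o(\delta_n)$.

In case (b), put $\delta_n=\sigma^2d^{-2\alpha}$ and $c_*=c_0$. Here $d^{\alpha+p+1}\ll\sqrt n$ and $b_s\le c_0\sigma(1+s)^{-1/2}$. For large $n$ and all $s\le t$, it follows that $r_s\asymp\sigma(1+s)^{-1/2}$ and $r_s^\circ\lesssim c_0r_s$. Thus $\delta_n\asymp\varepsilon_tr$ and $d^{2p}r^2=o(\delta_n)$.

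In both cases $\eta_t\to0$ and
$$n^{-1/2}+d^pr^2+t^{-1}=o(\delta_n). \tag{24}$$

*Step 1: $\Psi=o(\delta_n)$ in $\Pi_t$-probability.* The derivative
$$\partial_1V_t(\theta)=\langle G'(\theta)e_1,G(\theta)-Y\rangle+\theta_1/t$$
is Lipschitz along $e_1$ with a constant $C$, by (4) and (6). Consider the set of $\theta$ that are at least a fixed distance from $\partial\mathcal U$ and satisfy $\partial_1V_t(\theta)>x$, where $x$ is small. Translating this set by $-xe_1/C$ lowers $V_t$ by at least $x^2/(2C)$. Its posterior mass is therefore at most $e^{-nx^2/(2C)}$. The same argument applies to the opposite sign.

By Proposition 2.1, the mass near $\partial\mathcal U$ vanishes, so $\partial_1V_t=O(n^{-1/2})$ in probability. By the same proposition, (23) and (6), $\partial_1V_t-\Psi=O(d^pr^2+t^{-1})$ in probability. The claim follows from (24).

*Step 2: the ensemble mean.* Write $m=m_{\underline s}$. The first coordinate of the mean equation in (12), combined with (13), gives
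$$\Psi(m_t)=\frac1t\int_0^t\big(\mathrm I_s+\mathrm{II}_s-\langle\varphi,\bar\rho_s\rangle\big)ds+O(1/t), \tag{25}$$
where
$$\mathrm I_s=\Psi(m_t)-\Psi(m)-\Psi'(m)(m_t-m),$$
$$\mathrm{II}_s=\langle E_se_1,Y-G_s(m_t)\rangle-\langle\varphi,F_s(m_t-m)\rangle .$$

By Lemma 2.1 and (16),
$$|m_t-m|_s+\|m-\theta^\dagger\|_{-p}\lesssim c_*\lambda_sr .$$
By (13) and (14), the same bound holds for $\|G(\theta^\dagger)-G_s(m_t)\|$. Moreover, $[\![E_se_1]\!]_t\lesssim d_s^pr_s+\varepsilon_s$ by (23) and (14). Using (6) for the noise and then (7), we obtain
$$\frac1t\int_0^t|\mathrm{II}_s|\,ds\lesssim d^pr^2+c_*\varepsilon_tr .$$

In case (a), (23) gives $\mathrm I_s\ge-C\lambda_s^2r^2$. The time average of this lower bound is $O(r^2\log t)=o(\delta_n)$. The average of $\|\bar\rho_s\|$ is $O(\varepsilon_tr)=o(\delta_n)$. Hence $\Psi(m_t)\ge-o(\delta_n)$.

In case (b), $|\mathrm I_s|\lesssim d_s^{2p}\lambda_s^2r^2$, which has average $O(d^{2p}r^2)=o(\delta_n)$. By $\mathrm H_L$ we have $\operatorname{tr}\Sigma_{\underline s}\gtrsim d_s^{-2\alpha}$. So (23) and (15) give
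$$\langle\varphi,\bar\rho_s\rangle\ge c\sigma^2d_s^{-2\alpha}-C\sigma^2d_s^{-2\alpha-2p}.$$
The average of the right side is at least $c\delta_n-o(\delta_n)$. By (25), $\Psi(m_t)\le-(c-Cc_0-o(1))\delta_n$, and $c-Cc_0>0$ for small $c_0$.

*Step 3: a draw from $\widehat\Pi_t$.* Write the draw as $m_t+z$. The covariance of $z$ is comparable, as a quadratic form, to $\operatorname{diag}\big((n|e_i|_t^2)^{-1}\big)$. In probability, therefore, $\Psi'(m_t)z=O(n^{-1/2})$ and $[z]_t^2=O(d/n)$. In particular, $m_t+z\in\mathcal U$ with probability tending to one.

The covariance has trace $\asymp d^{2p+1}/n$ and operator norm $\lesssim d^{2p}/n$, so $\|z\|^2$ concentrates around its mean. By (4), the second-order Taylor remainder of $\Psi$ at $m_t$ is $O(d^{2p+1}/n)$ in probability. By (23), it is at least $c\,d^{2p+1}/n$ with probability tending to one.

With $\widehat\Pi_t$-probability tending to one, we thus have $\Psi\ge c\delta_n$ in case (a), and $\Psi\le-c\delta_n$ in case (b). By Step 1, the $\Pi_t$-probability of these events tends to zero. ∎

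**Corollary 5.1.** In the setting of Theorem 5.1, the following limits hold in probability.

1. Let $\theta^\dagger$ satisfy (21), so that its Sobolev smoothness is $q\beta$. Then
$$\|\widehat\Pi_T-\Pi_T\|_{\rm TV}\to\begin{cases}0,&q\beta>2+q/2,\\ 1,&q\beta<2+q/2.\end{cases}$$
In both cases $\|m_T-\theta^\dagger\|=O_P(n^{-q\beta/(2q\beta+4+q)})$.

2. Let $\|\theta^\dagger\|_\gamma\le c_0\sigma$ and $1\ll d_t\ll D$. Then $\|\widehat\Pi_t-\Pi_t\|_{\rm TV}\to0$ if
$$n^{1/(4\alpha)}\ll d_t\ll n^{1/(4p+2)}.$$
The distance tends to $1$ if $d_t\ll n^{1/(4\alpha)}$ or $d_t\gg n^{1/(4p+2)}$.

*Proof.* We have $d_*\gg n^{1/(4p+2)}$ exactly when $\beta<p+1/2$. Part 1 therefore follows from Theorem 3.2, Lemma 3.2 and Theorem 5.1(a).

In part 2, $r_t=O(\sqrt{d_t/n}+t^{-1/2})$. The right side of (20) is then
$$O\big(d_t^{2p+1}/\sqrt n+d_t^{p+1-\alpha}+\sqrt n\,d_t^{-2\alpha}\big),$$
which vanishes in the stated range. Below the range, Theorem 5.1(b) applies. Above it, $t^{-1}\le d_t/n$ for large $n$, and Theorem 5.1(a) applies. ∎

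**Remark 5.2.** Case (b) is the price of using time as the prior scale. The members are $\sigma/\tau$ times as widely spread as $\widehat\Pi_t$. When $\tau$ is small, they average $G$ over too large a region. In case (a), the curvature of $G$ already matters on the scale of $\widehat\Pi_t$ itself.

## 6 Conclusion

Under the stated assumptions, a single derivative-free run with $D+1$ members selects the prior scale and recovers the corresponding nonlinear posterior in total variation. For the Schrödinger problem, optimal estimation and correct posterior computation separate at Sobolev smoothness $2+q/2$. Below this value, the ensemble mean still converges at the minimax rate, while the ensemble Gaussian becomes singular to the posterior.

The results concern the Gaussian built from the ensemble moments, and not the empirical quantiles of the members. The proof uses property (W), so it does not cover independent initial draws. The boundary case $\beta=a+1/2$ is left open, as are forward maps without two-sided Sobolev estimates.

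## Appendix

We record the standard results used above.

**A.1 (Doob's inequality for averages).** If $X_i\ge0$ are i.i.d. and $x>0$, then
$$\mathbb P\Big(\sup_NN^{-1}\sum_{i\le N}X_i>x\Big)\le\mathbb EX_1/x .$$

**A.2 (Logarithmic Sobolev inequality, see [4]).** Let $\pi$ be $\mathcal N(\mu,\Gamma)$ conditioned on a non-empty open convex subset of $\mathbb R^D$. If $d\pi'=e^\phi d\pi$ is a probability measure and $\phi$ is continuously differentiable, then
$$\mathrm{KL}(\pi'\,\|\,\pi)\le\tfrac12\int\nabla\phi^T\,\Gamma\,\nabla\phi\;d\pi' .$$

**A.3 (Pinsker's inequality and Gaussian measures).** For any two probability measures, $\|\pi'-\pi\|_{\rm TV}^2\le\frac12\mathrm{KL}(\pi'\,\|\,\pi)$. Let $\pi=\mathcal N(\mu,\Gamma)$ and $\pi'=\mathcal N(m,\Sigma)$, and let $x_i$ be the eigenvalues of $\Gamma^{1/2}\Sigma^{-1}\Gamma^{1/2}$. Then
$$2\,\mathrm{KL}(\pi'\,\|\,\pi)=(m-\mu)^T\Gamma^{-1}(m-\mu)+\sum_i\big(x_i^{-1}-1+\log x_i\big).$$
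If the $x_i$ lie in a fixed compact subset of $(0,\infty)$, the sum is at most $C\sum_i(x_i-1)^2$.
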